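\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Pseudo-concavity of the first eigenvalue of elliptic operators\\ by a chord inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nishioka's theorem that the first eigenvalue of a linear elliptic operator is pseudo-concave in a design parameter when the numerator of the Rayleigh quotient is concave and the denominator is convex. The original proof relies on Cox's formula for the Clarke subdifferential at a multiple eigenvalue. We use only definitions. The first eigenvalue satisfies the chord inequality of a concave function up to a constant factor, and this one inequality gives both local Lipschitz continuity and pseudo-concavity. No eigenfunction is needed, and the assumptions of compactness, coercivity, and differentiability can be dropped.
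\end{abstract}

\section{Introduction}

In two-phase optimal design, two materials are distributed over a domain $\Omega$ so as to optimize a quantity such as the fundamental frequency. After relaxation by homogenization \cite{allaire}, a design is described by the local proportion $\theta$ of the second material. A model problem \cite{coxlipton} is to maximize
\begin{equation}\label{model}
\lambda_1(\theta)=\inf_{u\in H_0^1(\Omega)\setminus\{0\}}
\frac{\int_\Omega (c_1+(c_2-c_1)\theta)|\nabla u|^2\,dx}{\int_\Omega(\rho_1+(\rho_2-\rho_1)\theta)u^2\,dx}
\end{equation}
over $\theta\in L^\infty(\Omega;[0,1])$ with prescribed integral, where $c_i,\rho_i>0$. The objective is not concave in general. It is, however, pseudo-concave, so that stationarity is sufficient for global optimality.

Pseudo-concavity of the first eigenvalue was proved by Jouron \cite{jouron} in the differentiable case, and by Nishioka, Toyoda, Tanaka, and Kanno \cite{nttk} for symmetric matrices. Nishioka \cite[Theorem 3]{nishioka} obtained the general result, which allows infinite dimensions and multiple eigenvalues. The proofs in \cite{nttk,nishioka} first describe all Clarke subgradients in terms of eigenvectors and then estimate them. In \cite{nishioka}, this description and the local Lipschitz continuity are both taken from Cox \cite{cox}, whose formula involves the first eigenspace and the derivatives of the operators. Vinokurov \cite{vinokurov} has recently extended such formulas to the edge of the essential spectrum. For a related finite-dimensional result on KKT points, see \cite{nk}.

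The purpose of this paper is to show that the subdifferential need not be computed. We prove that, along any segment, the increment of $\lambda_1$ is bounded below by the increment of its chord times a constant (Lemma \ref{lem}). The constant does not depend on the segment. The bound therefore survives the perturbation of the base point in Clarke's directional derivative, and the theorem follows. The whole proof takes less than a page and quotes no result from spectral theory or nonsmooth calculus.

The ingredients are classical. Subtracting a multiple of the denominator from the numerator is Dinkelbach's device \cite{dinkelbach}. It was extended to several ratios by Crouzeix, Ferland, and Schaible \cite{cfs}, and it also appears, at eigenfunctions, in \cite{nttk,nishioka}. Chord inequalities with modified weights occur in the derivative-free notion of pseudo-convexity of Ortega and Rheinboldt \cite{or}, in B-vexity \cite{bector}, and in quasar-convexity \cite{hss}. For a single ratio, an infinitesimal version is \cite[Theorem 8]{invex}. Our Lipschitz estimate adapts the usual one for bounded convex functions \cite[Proposition 2.2.6]{clarke}. What we add is the observation that a uniform chord inequality for the infimum can take the place of the subdifferential formula.

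Section \ref{sec_theory} recalls the definitions and proves the theorem. Section \ref{sec_app} recovers its consequences for conductivity and simplified elasticity.

\subsection*{Notation}

\begin{itemize}
\item $X$ is a real Banach space with norm $\|\cdot\|$, and $\ang{g,d}$ is the value of $g\in X^*$ at $d\in X$.
\item $\mathcal{B}(\theta,r)$ is the open ball in $X$ with center $\theta$ and radius $r$.
\item Results of \cite{nishioka} are numbered as in its arXiv version.
\end{itemize}

\section{Pseudo-concavity of the first eigenvalue}\label{sec_theory}

\subsection{Preliminaries on pseudo-concave functions}

Let $D\subseteq X$ be open and convex, and let $f:D\to\R$ be locally Lipschitz continuous. We use the same definitions as \cite{nishioka}.

\begin{dfn}[Clarke subdifferential \cite{clarke}]
For $\theta\in D$ and $d\in X$, put
\[
f^\circ(\theta;d)=\limsup_{\eta\to\theta,\ t\downarrow0}\frac{f(\eta+td)-f(\eta)}{t}.
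\]
The set $\partial f(\theta)$ consists of those $g\in X^*$ for which $\ang{g,d}\le f^\circ(\theta;d)$ for all $d\in X$.
\end{dfn}

\begin{dfn}[pseudo-concavity \cite{penot}]
We call $f$ pseudo-concave in $D$ if $\ang{g,\theta'-\theta}>0$ whenever $\theta,\theta'\in D$, $f(\theta)<f(\theta')$, and $g\in\partial f(\theta)$. In that case, $f$ is also called pseudo-concave in each convex subset $S$ of $D$.
\end{dfn}

\begin{dfn}[Clarke stationary point]
A point $\theta$ of a convex set $S\subseteq D$ is stationary for the maximization of $f$ over $S$ if some $g\in\partial f(\theta)$ satisfies $\ang{g,\theta'-\theta}\le0$ for all $\theta'\in S$.
\end{dfn}

\subsection{Main result}

Consider the eigenvalue problem $A(\theta)u=\lambda B(\theta)u$ in variational form. We denote the quadratic forms of the two operators by
\[
a_u(\theta)=\ang{A(\theta)u,u}_H,\qquad b_u(\theta)=\ang{B(\theta)u,u}_H,
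\]
and regard them as functions of $\theta$ indexed by $u$. The first eigenvalue is
\begin{equation}\label{rayleigh}
\lambda_1(\theta)=\inf_{u\in V\setminus\{0\}}\frac{a_u(\theta)}{b_u(\theta)}.
\end{equation}

\begin{asm}\label{asm}
The set $D\subseteq X$ is open and convex, and $V\neq\{0\}$ is a Hilbert space embedded in a Hilbert space $H$. There are constants $\overline a>0$ and $0<\underline b\le\overline b$ such that the following hold for every $u\in V$.
\begin{itemize}
\item Bounds: $0\le a_u\le\overline a\|u\|_V^2$ and $\underline b\|u\|_H^2\le b_u\le\overline b\|u\|_H^2$ on $D$.
\item Concavity and convexity: $a_u$ is concave and $b_u$ is convex on $D$.
\end{itemize}
\end{asm}

All of these conditions are part of \cite[Assumption 5]{nishioka}. That assumption further requires a dense and compact embedding, a coercive $A$, and continuously differentiable $A$ and $B$. We use none of these three.

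Testing \eqref{rayleigh} with one fixed $u_0\ne0$ shows that $0\le\lambda_1\le M$ on $D$, where $M=\overline a\|u_0\|_V^2/(\underline b\|u_0\|_H^2)$. Set
\[
\kappa=\underline b/\overline b\in(0,1],\qquad \psi(s)=\min\{\kappa s,\ s/\kappa\}\quad(s\in\R).
\]
The function $\psi$ is continuous and increasing. It equals $\kappa s$ for $s\ge0$ and $s/\kappa$ for $s\le0$.

\begin{lem}[chord inequality]\label{lem}
Under Assumption \ref{asm}, if $\theta,\theta+d\in D$ and $t\in[0,1]$, then
\begin{equation}\label{chord}
\lambda_1(\theta+td)-\lambda_1(\theta)\ \ge\ t\,\psi\bigl(\lambda_1(\theta+d)-\lambda_1(\theta)\bigr).
\end{equation}
\end{lem}

\begin{proof}
Put $\delta=\lambda_1(\theta+d)-\lambda_1(\theta)$ and fix $u\neq0$. The function $\varphi=a_u-\lambda_1(\theta)\,b_u$ is concave because $\lambda_1(\theta)\ge0$. By \eqref{rayleigh}, $\varphi(\theta)\ge0$ and $\varphi(\theta+d)\ge\delta\,b_u(\theta+d)$. Hence $\varphi(\theta+td)\ge t\delta\,b_u(\theta+d)$. Dividing by $b_u(\theta+td)$, we get
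\[
\frac{a_u(\theta+td)}{b_u(\theta+td)}-\lambda_1(\theta)\ \ge\ t\delta\,\frac{b_u(\theta+d)}{b_u(\theta+td)}\ \ge\ t\,\psi(\delta),
\]
since $b_u(\theta+d)/b_u(\theta+td)\in[\kappa,1/\kappa]$. Now take the infimum over $u$.
\end{proof}

\begin{thm}[pseudo-concavity of the first eigenvalue]\label{thm}
Under Assumption \ref{asm}, $\lambda_1$ is locally Lipschitz continuous on $D$, and
\begin{equation}\label{main}
\ang{g,\theta'-\theta}\ \ge\ \psi\bigl(\lambda_1(\theta')-\lambda_1(\theta)\bigr)
\qquad\text{for all }\theta,\theta'\in D,\ g\in\partial\lambda_1(\theta).
\end{equation}
In particular, $\lambda_1$ is pseudo-concave in $D$, and thus in every convex set $S\subseteq D$.
\end{thm}

\begin{proof}
\emph{Lipschitz continuity.} Let $\mathcal B(\theta,3r)\subseteq D$, and let $\eta,\zeta\in\mathcal B(\theta,r)$ be distinct. Write $\zeta=\eta+td$ with $\|d\|=2r$ and $t=\|\zeta-\eta\|/(2r)\in(0,1)$. Then $\eta+d\in D$, so \eqref{chord} and $0\le\lambda_1\le M$ give
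\[
\lambda_1(\zeta)-\lambda_1(\eta)\ \ge\ t\,\psi(-M)=-\frac{M}{2\kappa r}\,\|\zeta-\eta\|.
\]
Exchanging $\eta$ and $\zeta$ shows that $\lambda_1$ is Lipschitz continuous on $\mathcal B(\theta,r)$.

\emph{Inequality \eqref{main}.} Put $d=\theta'-\theta$. As $\eta\to\theta$ and $t\downarrow0$, the points $\eta-td$ and $\eta-td+d$ tend to $\theta$ and $\theta'$, so they eventually lie in $D$. Inequality \eqref{chord} with base point $\eta-td$ reads
\[
\frac{\lambda_1(\eta-td)-\lambda_1(\eta)}{t}\ \le\ -\psi\bigl(\lambda_1(\eta-td+d)-\lambda_1(\eta-td)\bigr).
\]
We take the upper limit and use the continuity of $\lambda_1$ and $\psi$. For every $g\in\partial\lambda_1(\theta)$, this yields
\[
\ang{g,-d}\ \le\ \lambda_1^\circ(\theta;-d)\ \le\ -\psi\bigl(\lambda_1(\theta')-\lambda_1(\theta)\bigr),
\]
which is \eqref{main}. Pseudo-concavity follows because $\psi(s)>0$ for $s>0$.
\end{proof}

Theorem \ref{thm} contains \cite[Theorem 3]{nishioka}, and its proof is now complete. The remainder of the paper records consequences.

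\begin{crl}[global optimality of stationary points]\label{crl}
Under Assumption \ref{asm}, let $S\subseteq D$ be convex, $\theta\in S$, and $g\in\partial\lambda_1(\theta)$. Then
\begin{equation}\label{gap}
\sup_S\lambda_1-\lambda_1(\theta)\ \le\ \frac1\kappa\,\sup_{\theta'\in S}\ang{g,\theta'-\theta}.
\end{equation}
Consequently, $\lambda_1$ attains its maximum over $S$ at each Clarke stationary point.
\end{crl}

\begin{proof}
The right-hand side is nonnegative because $\theta\in S$. By \eqref{main}, it also bounds $\lambda_1(\theta')-\lambda_1(\theta)$ whenever $\theta'\in S$ and this difference is positive. At a stationary point, it vanishes for some $g$.
\end{proof}

\begin{rmk}
Under the stronger assumptions of \cite{nishioka}, the factor $\kappa$ can also be read off from inequality (20) of that paper. It cannot be improved. Take $X=V=H=\R$, $D=(\underline b,\overline b)$, $A=1$, and $B(\theta)=\theta$. Then $\lambda_1(\theta)=1/\theta$ and
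\[
\lambda_1'(\theta)(\theta'-\theta)=\frac{\theta'}{\theta}\bigl(\lambda_1(\theta')-\lambda_1(\theta)\bigr),
\]
where $\theta'/\theta$ can be arbitrarily close to $\kappa$.
\end{rmk}

\begin{rmk}
The proofs never use how $a_u$ and $b_u$ depend on $u$. They apply to any bounded infimum of ratios $a_u/b_u$, over any index set, provided that $a_u\ge0$ is concave, $b_u>0$ is convex, and $b_u(\theta')\ge\kappa\,b_u(\theta)$ for all $u,\theta,\theta'$. In particular, the infimum need not be attained.
\end{rmk}

\section{Applications: two-phase optimal design}\label{sec_app}

We treat conductivity and simplified elasticity together. Let $\Omega\subseteq\R^N$ be a nonempty open set, and choose one of the following settings.
\begin{itemize}
\item Conductivity: $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, and $Lu=\nabla u$.
\item Elasticity: $V$ is a nonzero closed subspace of $H^1(\Omega)^N$, $H=L^2(\Omega)^N$, and $Lu=(\nabla u+\nabla u^\top)/2$.
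\end{itemize}
Let $C_1,C_2$ be symmetric positive definite linear maps on the space of vectors or symmetric matrices, respectively, and let $0<\rho_1\le\rho_2$. With $C(s)=C_1+s(C_2-C_1)$ and $\rho(s)=\rho_1+s(\rho_2-\rho_1)$, define $\lambda_1$ by \eqref{rayleigh} with
\[
a_u(\theta)=\int_\Omega C(\theta)Lu\cdot Lu\,dx,\qquad b_u(\theta)=\int_\Omega\rho(\theta)|u|^2\,dx.
\]
This includes \eqref{model} and the arithmetic-mean elasticity problem. The next statement therefore recovers the pseudo-concavity assertions of \cite[Theorems 5 and 8]{nishioka}.

\begin{crl}
In either setting, $\lambda_1$ is pseudo-concave in every convex set $S\subseteq L^\infty(\Omega;[0,1])$. Moreover, \eqref{gap} holds with $\kappa=\rho_1/\rho_2$, and stationary points are globally optimal.
\end{crl}

\begin{proof}
For small $\varepsilon>0$, both $C(s)$ and $\rho(s)$ are positive for $s\in[-\varepsilon,1+\varepsilon]$. Take $X=L^\infty(\Omega)$ and $D=\mathcal B(\frac12,\frac12+\varepsilon)\supseteq S$. Since $a_u$ and $b_u$ are affine, Assumption \ref{asm} holds with $\underline b=\rho(-\varepsilon)$ and $\overline b=\rho(1+\varepsilon)$. Apply Theorem \ref{thm} and Corollary \ref{crl}. The set $\partial\lambda_1(\theta)$ does not depend on $\varepsilon$, so we may let $\varepsilon\downarrow0$ in \eqref{gap}.
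\end{proof}

\section{Conclusion}

The pseudo-concavity of the first eigenvalue, including the local Lipschitz continuity that its definition requires, follows from the chord inequality \eqref{chord}. Multiple eigenvalues need no special treatment, since no eigenfunction enters the argument. Concavity of the numerator is still used in an essential way, so the fully relaxed elasticity problem raised in \cite{nishioka} is not covered.

\end{document}
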